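# The local-algorithm threshold for product states in random $k$-QSAT at large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsu, Laumann, Läuchli, Moessner and Sondhi approximated random $k$-QSAT by product states. They left open whether the search for such states meets an easy–hard transition above the product ground state energy. We show that it does for local algorithms, and we locate the transition exactly. The results hold at fixed clause density $\alpha$, with $k\to\infty$ taken after the thermodynamic limit. Energies per clause are measured in units of $2^{-k}$.

(i) No local algorithm, whatever its radius, gets below $e_*(\alpha)-o(1)$. Here $e_*$ is an explicit algebraic function, positive exactly when $\alpha>1$.

(ii) Single-spin heat-bath dynamics at low positive temperature reaches $e_*(\alpha)+o(1)$ in a number of sweeps independent of the system size.

(iii) Product states of energy $o(1)$ exist.

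For every $\alpha>1$ and large $k$ there is therefore a band of energies that product states attain but local algorithms do not.

## I. Introduction

A variational method faces two limits. The variational class may contain no good state, or it may contain good states that the optimizer cannot find. Numerical work alone rarely distinguishes the two.

Hsu et al. [1] met this difficulty in PSAT, the problem of minimizing a random $k$-QSAT Hamiltonian over product states. Their conjectured phase diagram divides the product state region into an easy part and a hard part. For $k=3$ their cavity calculation showed a dynamical instability, but their greedy quench seemed unaffected by it. They left the existence of the hard part undecided. The known rigorous results concern zero energy. Satisfying product states exist up to the dimer covering threshold $\alpha_{ps}$, which tends to $1$ as $k$ grows [2,3]. Entangled satisfying states exist at any fixed $\alpha$ once $k$ is large [4].

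In this paper we determine how far the local searches of [1] can be improved at large $k$. Put $e_*(\alpha)=0$ for $\alpha\le1$. For $\alpha>1$ put

$$
e_*(\alpha)=\frac{x^3}{2-x},\qquad\text{where } x\in(0,1)\text{ solves }\ \alpha=\frac{2-x}{2(1-x)^2}. \tag{1}
$$

Measure the energy per clause in units of its infinite temperature value $2^{-k}$. For fixed $\alpha$ and a fixed target energy $e$, the picture at large $k$ is as follows.

- If $e>e_*(\alpha)$, single-spin dynamics reaches the target in a bounded number of sweeps.
- If $0<e<e_*(\alpha)$, product states reach the target, but no local algorithm does.

The second statement covers any bounded number of sweeps of the greedy quench or of simulated annealing. Equation (1) gives $e_*\sim\frac4{27}(\alpha-1)^3$ as $\alpha\downarrow1$, and $1-e_*\sim\sqrt{8/\alpha}$ as $\alpha\to\infty$. These are large-$k$ counterparts of the soft onset and the $\alpha^{-1/2}$ law observed in [1].

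The closest earlier work concerns dense Gaussian models. Montanari and Subag analyzed Hessian descent for random polynomial equations on a real sphere [5], and proved it optimal among Lipschitz algorithms [6]. Formula (1) can be guessed by equating their expression for the Hessian edge with the curvature term of the Bloch spheres. Sellke proved that low temperature Langevin dynamics attains the Lipschitz threshold of pure spherical spin glasses [7]. Our pairing of a lower bound with a landscape bound follows his. These hardness results build on the branching overlap gap method of Huang and Sellke [8], which has been transferred to sparse Boolean problems in the limit of large clause density [9]. Limits on local algorithms go back to [10,11].

Those theorems do not cover PSAT at fixed $\alpha$. The graph is sparse, and we assume no continuity of the algorithm. Moreover, moving a fraction $1/k$ of the spins can completely change a constant fraction of the clauses. Our lower bound uses a different argument. We reveal the input along Brownian paths and split the motion of each spin according to the branch of the tree that drives it. A change of measure then decouples the spins that move far. It uses Föllmer's drift formula for entropy (see [12]) and is related to the entropy inequalities for local algorithms in [13].

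Section II defines the model and states the theorems. Section III proves the lower bound, and Section IV shows that it is attained. Section V bounds the product ground state energy. The supporting estimates are proved in two appendices.

## II. Model

There are $N$ qubits and $M=\lfloor\alpha N\rfloor$ independent clauses. Clause $m$ acts on a uniformly random $k$-tuple of distinct qubits. It projects onto $\phi^m=g^m/\|g^m\|$, where $g^m$ has $2^k$ independent standard complex Gaussian entries. For a product state $z=(z_i)$ define

$$
f_m=2^{k/2}\Big\langle\phi^m\Big|\bigotimes_{i\in m}z_i\Big\rangle,\qquad e(z)=\frac1M\sum_m|f_m|^2 .
$$

The PSAT Hamiltonian is $H=2^{-k}Me$. Call a clause *light* if $|f_m|^2\le k^{1/4}$. Let $e'(z)\le e(z)$ be the contribution of the light clauses.

A *local algorithm* $\mathcal A$ gives each qubit an independent Gaussian seed. It computes $z_i$ as a measurable, isomorphism-invariant function of the radius-$R$ neighborhood of $i$, including the seeds and the vectors $g^m$ there. The rule and the radius may depend arbitrarily on $k$ and $\alpha$, but not on $N$. By local convergence of the graph, $e(z)$ and $e'(z)$ converge in probability to constants $e(\mathcal A)$ and $e'(\mathcal A)$.

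**Theorem 1.** For every fixed $\alpha>0$,

$$
\liminf_{k\to\infty}\ \inf_{\mathcal A\ \mathrm{local}}e'(\mathcal A)\ \ge\ e_*(\alpha).
$$

In particular, the same bound holds for $e(\mathcal A)$.

*Heat-bath dynamics* starts from independent uniform spins. It resamples each spin at rate one from its conditional law under $e^{-\beta H}$. At $\beta=\infty$ this is the greedy update of [1].

At a fixed time $t$, each spin depends on an almost surely finite neighborhood in the limiting tree. The dynamics therefore agrees with a local algorithm on all but an arbitrarily small fraction of the spins. Hence its limiting energy $e(\beta,t)$ exists and obeys Theorem 1. The same applies to a bounded number of sweeps in a fixed order, since the order is independent of the graph and can be encoded in the seeds.

**Theorem 2.** For every fixed $\alpha>0$,

$$
\lim_{k\to\infty}\ \limsup_{\beta\to\infty}\ \limsup_{t\to\infty}\ e(\beta,t)=e_*(\alpha).
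$$

**Theorem 3.** For fixed $\alpha>0$ and all large $k$, with high probability $\min_z e(z)\le2k^{-1/(2\alpha)}$.

Throughout, "with high probability" refers to $N\to\infty$, while $o(1)$ refers to $k\to\infty$. We write $\ell=\log k$, and $\tilde O$ hides powers of $\ell$. The distance between spins is $d(z,z')=(1-|\langle z|z'\rangle|^2)^{1/2}$. To *round* a spin or a number is to replace it by the nearest point of a fixed net of mesh $k^{-10}$. Each point of the spin net $\mathcal N$ comes with a fixed orthonormal pair $(\zeta,\zeta^\perp)$.

We use two elementary facts, proved in Appendix A.

**Lemma 1.** Let $\Lambda$ be the maximum of $|\langle g^m|z\rangle|$ over unit product vectors. Then $\mathbb E\Lambda^4=\tilde O(k^2)$, and $\Lambda\le\sqrt k\,\ell$ outside an event of probability $2e^{-k}$. The same holds with $2^{k/2}\phi^m$ in place of $g^m$. For $0\le A=\tilde O(1)$, the polynomial

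$$
v\mapsto e^{-A/2}\Big\langle g^m\Big|\bigotimes_j(\zeta_j+v_j\zeta_j^\perp)\Big\rangle
$$

and its first three derivatives have operator norms $\tilde O(\Lambda)$ on $\|v\|^2\le A+1$.

**Lemma 2.** Let the clauses carry i.i.d. marks, such as $g^m$, independent of their positions. Consider labelings of the qubits by a fixed finite set. For each law $\nu$ on labels, let $\mathcal B_\nu$ be an event concerning one mark and $k$ labels. Suppose it has probability at most $e^{-L}$ when the labels are i.i.d. with law $\nu$ and independent of the mark.

Then with high probability, for every labeling, the fraction of clauses in $\mathcal B_\nu$ is $O((1+h(\nu))/L)$. Here $\nu$ is the empirical law of the labeling, $h$ is Shannon entropy, and the implied constant depends only on $\alpha$.

If the labels are computed locally, their empirical law converges. Lemma 2 then bounds the probability of $\mathcal B_\nu$ at a typical clause of the limiting tree.

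## III. Lower bound for local algorithms

Fix $\alpha>1$ and a large constant $T$. Consider any sequence of local algorithms with $k\to\infty$. Since $e_*<1$, we may assume $e'(\mathcal A)\le1$.

We work on the limiting Galton–Watson tree. The symbols $\mathbb P,\mathbb E$ refer to the tree rooted at a clause $m$, with qubits $j=1,\dots,k$. The symbols $\mathbb P^\circ,\mathbb E^\circ$ refer to the tree rooted at a uniformly chosen qubit. Counting incidences in two ways gives, for any nonnegative local quantity $\Xi$,

$$
\mathbb E\sum_{j\in m}\Xi(j,m)=\frac1\alpha\,\mathbb E^\circ\sum_{m\ni j}\Xi(j,m). \tag{2}
$$

The *branch* of $j$ is the component containing $j$ after the root clause is deleted.

### A. Revealing the input

Represent all Gaussian inputs by the time-one values of independent standard Brownian motions $B$. Let $z'$ be the output obtained by resampling all increments after time $t$. Set

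$$
\theta=\ell^6/k,\qquad \pi(t)=\mathbb P^\circ\big(d(z_j,z_j')^2>\theta\big).
$$

Given the tree, $z_j$ is a function of finitely many Gaussians. Hence $\pi$ is continuous, and $\pi(1)=0$. If $\pi(0)\le\ell^{-3}$, take $t_0=0$. Otherwise choose $t_0$ with $\pi(t_0)=\ell^{-3}$.

From now on $z'$ is resampled after $t_0$. For $t\ge t_0$, let $\mathcal F_t$ be generated by the tree, by $B$ up to time $t$, and by the resampled increments.

Call $j$ *near* if $d(z_j,z_j')^2\le\theta$. Let $Z_j=*$ if $j$ is near, and otherwise let $Z_j$ be the rounding of $z_j$. Then, independently with probability $k^{-3}$, replace $Z_j$ by a uniform element of $\mathcal N\cup\{*\}$. Under $\mathbb P^\circ$,

$$
h(Z_j)=O(\ell^{-2}). \tag{3}
$$

Let $\zeta_j$ be the rounding of $z_j'$ if $Z_j=*$, and let $\zeta_j=Z_j$ otherwise. If $j$ is near and $Z_j=*$, define $w_j$ by $z_j\propto\zeta_j+w_j\zeta_j^\perp$. In all other cases put $w_j=0$. Then $|w_j|^2\le2\theta$. Unless $Z_j$ was replaced, $\zeta_j+w_j\zeta_j^\perp$ represents $z_j$ up to rounding.

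Define

$$
w_j(t)=\mathbb E[w_j\mid\mathcal F_t,Z_j],\qquad A=k\,\mathbb E^\circ|w_j|^2,\qquad s(t)=\exp\big(k\,\mathbb E^\circ|w_j(t)|^2-A\big).
$$

The function $s$ is continuous and nondecreasing, and $s(1)=1$. We choose a starting time $t_1$ according to two cases.

- *Case I:* $s(t_0)\ge e^{-T}$. Put $t_1=t_0$.
- *Case II:* $s(t_0)<e^{-T}$. Choose $t_1$ with $s(t_1)=e^{-T}$.

Write $s_1=s(t_1)$. Passing to a subsequence, we may assume that the same case holds for all $k$.

The martingales $p_j^c(t)=\mathbb P(Z_j=c\mid\mathcal F_t)$ are bounded away from zero. Martingale representation gives $dp^c_j=p_j^c\,b_j^c\cdot dB$. Put $b_j=b_j^{Z_j}$. In the filtration $\mathcal F_t\vee\sigma(Z_j)$, the process $B-\int b_j\,dt$ is a Brownian motion, and

$$
dw_j=\kappa_j\cdot(dB-b_j\,dt)
$$

for a locally determined integrand $\kappa_j$.

Call a coordinate of $B$ *own* for $j$ if it belongs to the branch of $j$. Call it *cross* otherwise. Splitting the stochastic integral accordingly gives

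$$
w_j(t)=W_j(t)+X_j(t),\qquad X_j(t_1)=0,
$$

where $X_j$ is the cross part. For a complex martingale, $\langle X\rangle$ denotes $\langle X,\bar X\rangle$, counted from time $t_1$.

For a given qubit, the cross coordinates relative to its different clauses form disjoint sets. Equation (2) therefore gives

$$
k\sum_j d\,\mathbb E\langle X_j\rangle_t\ \le\ \frac k\alpha\,d\,\mathbb E^\circ\langle w_j\rangle_t=\frac{ds}{\alpha s}. \tag{4}
$$

This inequality limits how far the spins can respond to any one clause.

### B. Decoupling the branches

Given $\mathcal F_1$, the probability that $(Z_j)=(c_j)$ is

$$
\prod_jp_j^{c_j}(1)=\prod_jp_j^{c_j}(t_1)\,\mathcal E_j^{\rm own}\,\mathcal E_j^{\rm cross}.
$$

Here the two factors $\mathcal E_j$ are the stochastic exponentials of the own and cross parts of $\int_{t_1}^1b_j^{c_j}\cdot dB$.

Define a measure $\mathbb Q$ by deleting the factors $\mathcal E_j^{\rm cross}$. The integrals are BMO martingales, because $p_j^c$ is bounded away from zero. The own parts use disjoint coordinates. By Kazamaki's criterion [14], $\mathbb Q$ is a probability measure, and it is equivalent to $\mathbb P$. The same disjointness that gave (4), together with (3), yields

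$$
D(\mathbb P\|\mathbb Q)=\frac12\sum_j\mathbb E\int_{t_1}^1|b_j^{\rm cross}|^2dt
\le\frac1\alpha\,\mathbb E^\circ\log\frac{p_j^{Z_j}(1)}{p_j^{Z_j}(t_1)}\le\frac{h(Z_j)}\alpha=o(1). \tag{5}
$$

Thus $\mathbb P$ and $\mathbb Q$ are at total variation distance $o(1)$. Convergence in probability means the same under both.

Let $\mathcal G_t$ be generated by $\mathcal F_t$, by $Z_1,\dots,Z_k$, and by the whole Brownian path of $g^m$. By Girsanov's theorem, under $\mathbb Q$ the $W_j$ are local $\mathcal G_t$-martingales driven by disjoint coordinates. Consequently, so is any polynomial in $W$ that is affine in each $W_j$ and has $\mathcal G_{t_1}$-measurable coefficients. This applies to

$$
G(v)=e^{-A/2}\Big\langle g^m\Big|\bigotimes_j(\zeta_j+v_j\zeta_j^\perp)\Big\rangle
$$

and to its derivatives.

The next lemma, proved in Appendix B, says that $G(W(t))$ accumulates variance at unit rate in the clock $s$.

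**Lemma 3.** There are $(\mathbb Q,\mathcal G_t)$-martingales $F(t)\in\mathbb C$ and $J(t)\in\mathbb C^k$ on $[t_1,1]$ with the following properties.

(a) $\langle F\rangle_1\le2$, and $\sup_t|\langle F\rangle_t-s(t)+s_1|\to0$ in probability.

(b) Surely $\|J(t)\|^2\le k(s(t)+o(1))$. For each unit vector $v$, the $\mathbb Q$-variance of $v\cdot J(1)$ given $\mathcal G_t$ is $\tilde O(1)$.

(c) $|F(1)+J(1)\cdot X(1)|=(1+o(1))|f_m|+o(1)$ in probability.

(d) In Case I, $F(t_1)/\sqrt{s_1}$ converges in law to a standard complex Gaussian.

### C. The energy bound

We use $|f|^2\ge2|y||f|-|y|^2$ for a suitable test variable $y$. With $x$ as in (1), put

$$
\gamma=\frac{1-x}x,\qquad a(s)=xs^\gamma,\qquad\chi(s)=\gamma s^{-1/x}.
$$

Direct integration gives

$$
1+\chi(1)-\int_s^1s'\,d\chi(s')=\frac1{a(s)},\qquad\int_0^1a\,ds=x^2,\qquad\int_0^1\frac{ds}{s\chi}=\frac{x^2}{1-x}. \tag{6}
$$

Let $\mu$ be Lebesgue measure on $[s_1,1]$. In Case I, add to it an atom of mass $s_1$ at $s_1$. Since $a$ is increasing and at most $1$, both cases give $\int a\,d\mu\ge x^2-e^{-T}$.

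By Lemma 2, with the rounded spins as labels, the root clause is light with probability $1-o(1)$. Together with $e'(\mathcal A)\le1$, this shows that $f_m$ is tight. By (4) and (b), $J(1)\cdot X(1)$ is bounded in $L^2(\mathbb P)$. Properties (a) and (c) now show that $F(t_1)$ is tight.

Let $K\to\infty$ slowly with $k$, and define

$$
F_0=F(t_1)\mathbf 1_{|F(t_1)|\le K},\qquad\hat F=F_0+F(1)-F(t_1),
$$

$$
Y(t)=a(s_1)F_0\,\mathbf 1_{\text{Case I}}+\int_{t_1}^ta(s(t'))\,dF(t'),\qquad y=Y(1)\,\mathbf 1_{|Y(1)|+|F(1)-F(t_1)|\le K^2}.
$$

If $K$ grows slowly enough, (a) and (d) give bounded fourth moments under $\mathbb Q$ for $Y(1)$ and $F(1)-F(t_1)$. Hence $\|y-Y(1)\|_{L^2(\mathbb Q)}=O(K^{-2})$. The Itô isometry gives

$$
\mathbb E_{\mathbb Q}|Y(t)|^2=\int_{[s_1,s(t)]}a^2d\mu+o(1),\qquad\mathbb E_{\mathbb Q}\overline{Y(1)}\hat F=\int a\,d\mu+o(1).
$$

We also take $K$ slow enough that any fixed power of $K$, multiplied by the errors in (5) and Lemma 3, tends to zero. The bounded variables $|y|^2$ and $\bar y\hat F$ then have the same expectations under $\mathbb P$ and $\mathbb Q$, up to $o(1)$. In the same way, events of probability $o(1)$ contribute $o(1)$ below. For the event $\hat F\ne F(1)$, whose probability depends on $K$, no estimate is needed: we also set $y=0$ there. This event is $\mathcal G_{t_1}$-measurable with probability $o(1)$, and $F_0=0$ on it. The change therefore costs $o(1)$ in $\|y-Y(1)\|_{L^2(\mathbb Q)}$ and in $\mathbb E_{\mathbb Q}\bar y\hat F$. Using (c), we obtain

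$$
e'(\mathcal A)\ge\int(2a-a^2)\,d\mu-2\big|\mathbb E\,\bar y\,J(1)\cdot X(1)\big|-o(1). \tag{7}
$$

It remains to bound the cross term. Set

$$
u_j(t)=\mathbb E[\bar yJ_j(1)\mid\mathcal F_t,Z_j],\qquad U(t)=\frac1k\sum_j\mathbb E|u_j(t)|^2.
$$

The processes $u_j$ and $X_j$ are $\mathbb P$-martingales in the same filtration. Apply $2|uX|\le\chi|u|^2/k+k|X|^2/\chi$ to their increments, with $\chi=\chi(s(t))$. Using (4) and (6) and integrating by parts gives

$$
2\big|\mathbb E\,\bar y\,J(1)\cdot X(1)\big|\le\chi(1)U(1)+\int U\,(-d\chi)+\frac{x^2}{\alpha(1-x)}. \tag{8}
$$

The measure $-d\chi$ is positive, so an upper bound on $U$ suffices. We obtain it in three steps.

First, conditioning on the larger field $\mathcal G_t$ can only increase $U(t)$.

Second, we may replace $\mathbb P$ by $\mathbb Q$ at cost $o(1)$. Indeed, for a bounded random vector $\xi$,

$$
\mathbb E\|\mathbb E[\xi\mid\mathcal G_t]\|^2=\max_V\mathbb E\big(2\,\mathrm{Re}\langle V,\xi\rangle-\|V\|^2\big),
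$$

where $V$ ranges over $\mathcal G_t$-measurable vectors obeying the same bound.

Third, we may replace $y$ by $Y(1)$ at cost $o(1)$. By (a), (b) and Cauchy–Schwarz, $\mathbb E_{\mathbb Q}[\overline{Y(1)}J(1)\mid\mathcal G_t]$ differs from $\overline{Y(t)}J(t)$ by a vector of norm $\tilde O(1)$.

Hence, uniformly in $t$,

$$
U(t)\le s(t)\int_{[s_1,s(t)]}a^2\,d\mu+o(1).
$$

Insert this bound into (7) and (8), and exchange the order of integration. By (6), the total coefficient of $a(s)^2$ is $1/a(s)$. Therefore

$$
e'(\mathcal A)\ge\int a\,d\mu-\frac{x^2}{\alpha(1-x)}-o(1)\ge\frac{x^3}{2-x}-e^{-T}-o(1).
$$

Letting $T\to\infty$ proves Theorem 1. ∎

## IV. Local descent

### A. Metastable states

Call a qubit *improvable* if $\sum_m|f_m|^2$ can be lowered by at least $\eta$ by changing only spins within distance $R$ of it. Call $z$ *$(R,\eta)$-stable* if at most $\eta N$ qubits are improvable.

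**Proposition 4.** Fix $\alpha,\varepsilon>0$ and let $R=\lceil4/\varepsilon\rceil$. For all large $k$ there is $\eta>0$ such that, with high probability, every $(R,\eta)$-stable state satisfies the following. If $\alpha\le1$, then $e\le\varepsilon$. If $\alpha>1$ and $e'\ge e_*/2$, then

$$
e+2\gamma\sqrt{e_*e'}\le(1+2\gamma)e_*+\varepsilon. \tag{9}
$$

In particular, every such state has $e'\le e_*+\varepsilon$.

*Proof.* Perturb each $z_j$ to $z_j+w_jz_j^\perp$ and normalize. Let $J_{mj}$ be the amplitude $f_m$ with $z_j$ replaced by $z_j^\perp$. Let $\Gamma_{mij}$ be the amplitude with both $z_i$ and $z_j$ so replaced. The second-order term of $k^{-1}\sum_m|f_m|^2$ is

$$
\mathcal H(w)=\frac1k\sum_m\Big(\Big|\sum_jJ_{mj}w_j\Big|^2+2\,\mathrm{Re}\,\bar f_m\sum_{i<j}\Gamma_{mij}w_iw_j\Big)-\sum_pE_p|w_p|^2,
$$

where $E_p=k^{-1}\sum_{m\ni p}|f_m|^2$.

For fixed $k$ the amplitudes are bounded, and almost all radius-$(R+1)$ balls have bounded size. By Taylor's theorem we can therefore choose $\eta$ so that stability implies the following.

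(S) For all but $8^{-k}N$ qubits $p$, every $w$ supported within distance $R$ of $p$ has $\mathcal H(w)\ge-8^{-k}\|w\|^2$.

*Regular clauses.* Take weights $u\in[0,2\alpha+1]^N$ with mean $\bar u$. Call clause $m$ *regular for $u$* if $\Lambda\le\sqrt k\ell$, if $|J_{mp}|^2\le\sqrt k$ for every $p\in m$, and if for every $p\in m$, up to errors $k^{-1/5}$,

$$
\frac1k\sum_{j\ne p}u_j=\frac1k\sum_{j\ne p}u_j|J_{mj}|^2=\frac1k\sum_{j\ne p}u_j|\Gamma_{mpj}|^2=\bar u,\qquad\frac1k\sum_{j\ne p}u_jJ_{mj}\bar\Gamma_{mpj}=0 .
$$

The sums run over $j\in m$. For fixed spins, these amplitudes are independent standard Gaussians, up to the normalization of $g^m$. Apply Bernstein's inequality and Lemma 2, with the rounded pairs $(z_j,u_j)$ as labels. It follows that, for all $z$ and $u$ simultaneously, only $\tilde O(k^{-1/2})M$ clauses are irregular. Likewise, only $\tilde O(k^{-1/4})M$ clauses are not light.

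By Lemma 1 and Cauchy–Schwarz, the clauses that are irregular or not light contribute $o(k)M$ to $\sum_{m,j}|J_{mj}|^2$. The irregular light clauses contribute $o(1)M$ to $\sum_m|f_m|^2$.

*Homogeneity.* Put

$$
D_p=\frac1k\sum_{m\ni p}|J_{mp}|^2,\qquad L_p=\frac1k\sum_{\text{light }m\ni p}|f_m|^2.
$$

Take $u$ to be the indicator of $\{D_p>\alpha\}$, of $\{L_p>\alpha e'\}$, or of their complements. This shows that $|D_p-\alpha|$ has average $o(1)$, and that $|L_p-\alpha e'|$ has average $o(1)(1+e')$.

Applied to a single site, (S) gives $E_p\le D_p+8^{-k}$ outside a set of $8^{-k}N$ qubits. The mean square of $E_p$ is $O(4^k)$, so that set contributes $o(1)$ to the average of $E_p$. Consequently $e\le1+o(1)$, and $\hat E_p=\min(E_p,2\alpha)$ has average $\alpha e-o(1)$.

*One generation.* Fix bounded parameters $\lambda,\lambda'\ge0$ and set $\omega=\alpha(\lambda^2+\lambda'^2e')$. Let $S$ be a set of $(1-o(1))N$ qubits, and suppose $w_p$ is given. In each light clause $m\ni p$ that is regular for both $\mathbf 1_S$ and $\hat E\mathbf 1_S$, put

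$$
w_j=-\frac{\mathbf 1_S(j)}k\big(\lambda\,\bar J_{mj}J_{mp}w_p+\lambda' f_m\bar\Gamma_{mpj}\bar w_p\big),\qquad j\in m,\ j\ne p.
$$

Put $w_j=0$ on the other neighbors of $p$.

Up to errors $o(1)(|J_{mp}|^2+|f_m|^2)|w_p|^2$, regularity shows that the term of clause $m$ in $k\mathcal H$ is

$$
\big((1-\lambda)^2|J_{mp}|^2-2\lambda'|f_m|^2\big)|w_p|^2,
$$

and that

$$
k\sum_{j\ne p}|w_j|^2=\big(\lambda^2|J_{mp}|^2+\lambda'^2|f_m|^2\big)|w_p|^2 .
$$

Inserting $\hat E_j$ in the last sum multiplies it by $\alpha e$, with the same error. The terms $\bar f_m\Gamma_{mij}w_iw_j$ with $i,j\ne p$ lie within the error, since $|f_m|\,\|\Gamma_m\|_{\rm op}=\tilde O(k^{5/8})$.

Now sum over the clauses of $p$. There is a set $S'$ of $(1-o(1))N$ qubits such that, for $p\in S'$ and up to errors $o(1)|w_p|^2$:

- the clause terms of $\mathcal H$ total $\alpha\big((1-\lambda)^2-2\lambda'e'\big)|w_p|^2$;
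- the new amplitudes have total squared modulus $\omega|w_p|^2$;
- their diagonal terms in $\mathcal H$ total at most $-\omega\alpha e|w_p|^2$.

These estimates remain true if any one clause of $p$ is omitted.

*Iteration.* Let $S_0=\{p:D_p\le2\alpha\}$ and $S_{r+1}=S_r'$. Choose a root in $S_R$ that satisfies (S) and whose radius-$(R+1)$ neighborhood is a tree. Give it amplitude one. Build $R$ generations outward, placing generation $r$ in $S_{R-r}$. The outward clauses of the last generation contribute at most $2\alpha\omega^R+o(1)$. If $\omega\le1$, then (S) gives

$$
-o(1)\le\mathcal H(w)\le\alpha\big[(1-\lambda)^2-2\lambda'e'-\omega e\big]\sum_{r<R}\omega^r+2\alpha\omega^R+o(1).
$$

For $\alpha\le1$, take $\lambda=1$ and $\lambda'=0$. Then $\omega=\alpha$, and $e\le2/R+o(1)$.

For $\alpha>1$, take $\lambda=1-x$ and $\lambda'=\gamma\sqrt{e_*/e'}$. By (1), $\omega=1$ and $x^2=(1+2\gamma)e_*$. This gives (9). ∎

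### B. Heat-bath dynamics

We show that the dynamics reaches stable states, using Holley's free energy method [15]. Fix $k,R,\eta$ as in Proposition 4.

Call a qubit *tame* if its radius-$(2R+1)$ neighborhood contains at most $n_0$ qubits and clauses. Choose $n_0$ so that, with high probability, fewer than $\eta N/2$ qubits are not tame. Let $p_N(t)$ be the expected number of tame improvable qubits at time $t$, divided by $N$.

Suppose the radius-$R$ ball $V$ around a tame qubit is resampled from its conditional Gibbs law. The qubit is then improvable with probability at most $\varepsilon_\beta$, where $\varepsilon_\beta\to0$ as $\beta\to\infty$. This holds because the energy is a uniformly Lipschitz function of boundedly many spins.

Let $\rho_t$ be the density of the law of $z(t)$ with respect to the Gibbs measure $\mu_\beta$. Its relative entropy is at most $\beta M$ at time zero. It decreases at rate at least

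$$
4\sum_i\mu_\beta\big(\mathrm{Var}_i\sqrt{\rho_t}\big),
$$

where $\mathrm{Var}_i$ is the conditional variance over spin $i$.

Resampling $V$ changes the law of $z(t)$ by a total variation distance whose square is at most

$$
2\mu_\beta\big(\mathrm{Var}_V\sqrt{\rho_t}\big)\le C_{\beta,n_0}\sum_{i\in V}\mu_\beta\big(\mathrm{Var}_i\sqrt{\rho_t}\big).
$$

The first bound compares total variation with Hellinger distance. The second is the Efron–Stein inequality, transferred to a conditional law whose density is bounded above and below.

Each spin lies in at most $n_0$ tame balls. Summing over these balls and integrating in time gives

$$
\int_0^\infty(p_N(t)-\varepsilon_\beta)_+^2\,dt\le C,
$$

with $C$ independent of $N$. The function $p_N$ is $n_0$-Lipschitz, because improvability changes only when a nearby spin is updated. Its limit $p(t)$ therefore satisfies $\limsup_{t\to\infty}p(t)\le\varepsilon_\beta$.

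For large $\beta$, and then large $t$, the state $z(t)$ is thus $(R,\eta)$-stable with high probability. If $\alpha\le1$, Proposition 4 gives $e\le\varepsilon$. If $\alpha>1$, Theorem 1 gives $e'\ge e_*-o(1)$, and (9) then gives $e\le e_*+\varepsilon+o(1)$. Theorem 1 supplies the matching lower bound. This proves Theorem 2. ∎

## V. Product ground state energy

We use a second moment calculation followed by Gaussian concentration. Put $\varepsilon=k^{-1/(2\alpha)}$ and $p=1-e^{-\varepsilon}$. Let $\mathcal V$ be the normalized volume of the product states with $|\langle g^m|z\rangle|^2\le\varepsilon$ for all $m$. On every graph, $\mathbb E\mathcal V=p^M$.

For two independent uniform states, the overlaps $q_i=|\langle z_i|z_i'\rangle|^2$ are independent and uniform on $[0,1]$. Put $q=\prod_{i\in m}q_i$. Conditioning on one of the two Gaussian amplitudes shows that both states meet the constraint of clause $m$ with probability at most

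$$
p^2\min\Big(\frac1p,\frac1{1-q}\Big)\le p^2\Big(1+\frac qp\Big).
$$

By Maclaurin's inequality, the mean of $q$ over the position of the clause is at most $\bar q^{\,k}$, where $\bar q=N^{-1}\sum_iq_i$. Also $\mathbb P(\bar q>1-\vartheta)\le(\vartheta N)^N/N!\le(3\vartheta)^N$.

Take $\vartheta=p^\alpha/3$ and $\delta=e^{-\vartheta k}/p$. Then

$$
\frac{\mathbb E\mathcal V^2}{p^{2M}}\le e^{\delta M}+(3\vartheta)^Np^{-M}\le2e^{\delta M}.
$$

By Markov's inequality and Cauchy–Schwarz, with high probability over the graph,

$$
\mathbb P(\mathcal V>0\mid\text{graph})\ge e^{-\delta M}/(2N).
$$

The variable $\Psi=\min_z(\sum_m|\langle g^m|z\rangle|^2)^{1/2}$ is a $1$-Lipschitz function of the $g^m$. Gaussian concentration therefore gives, with high probability,

$$
\Psi\le\sqrt{\varepsilon M}+\sqrt{\delta M}+O(\sqrt{\log N}).
$$

Since $\vartheta k\sim\sqrt k/3$, we have $\delta=o(\varepsilon)$. The norm estimate in Appendix A converts this bound into $\min_ze(z)\le(1+o(1))\varepsilon$. This proves Theorem 3. ∎

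## VI. Concluding remarks

At fixed clause density and large $k$, the easy–hard boundary proposed in [1] exists for local algorithms and is the curve (1). Single-spin updates at low temperature already reach it. Larger update blocks, slower cooling and message passing cannot improve the leading order, as long as their range stays independent of $N$.

The theorems do not decide the case $k=3$ studied numerically in [1], and they do not constrain nonlocal algorithms. We have also shown attainment only at small positive temperature. The strictly greedy quench obeys the lower bound, but it might stop at a state that is unstable only to collective moves. Whether it too reaches $e_*(\alpha)$ remains open.

## Appendix A: Clause norms and counting

*Proof of Lemma 1.* By multilinearity, changing each factor of a product vector by $\epsilon$ changes its amplitude by at most $k\epsilon\Lambda$. This justifies all our roundings. It also shows that $\Lambda$ is at most twice the maximum over a net of $k^{O(k)}$ product vectors. A union bound gives the stated tail and moment bounds.

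By Bernstein's inequality, $\|g^m\|^2=2^k(1+O(k^{-10}))$ outside an event of probability $e^{-k^2}$. The amplitudes of $2^{k/2}\phi^m$ never exceed $2^{k/2}$, so the bounds transfer to that vector.

The polynomial has modulus at most $\Lambda e^{(\|v\|^2-A)/2}$. Cauchy's estimates on balls of radius $1/(1+\sqrt A)$ bound its derivatives. ∎

*Proof of Lemma 2.* For a fixed labeling the clauses are independent. For large $N$, each lies in $\mathcal B_\nu$ with probability at most $2e^{-L}$. The probability that at least $\delta M$ of them do is at most $4^Me^{-L\delta M}$. There are polynomially many empirical laws $\nu$, each with at most $e^{Nh(\nu)}$ labelings. A union bound completes the proof. ∎

## Appendix B: Fluctuations of a single clause

We prove Lemma 3.

*Estimates on a grid.* Put $\theta'=\ell^9/k$. The martingale $w_j$ is bounded by $\sqrt{2\theta}$, so its bracket has exponential tails on the scale $\theta$. Hence $\max_j\langle w_j\rangle_1<\theta'$ with probability $1-o(1)$.

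Divide $[t_1,1]$ into $I=\lceil k^{1/10}\rceil$ intervals $[r_i,r_{i+1}]$. Choose them so that $\log s$ increases by $\Delta_i\le\Delta:=T/I$ on interval $i$. Let $v_i=w(r_i)\in\mathbb C^k$, and let $q_{ij}$ be the increment of $\langle w_j\rangle$ on interval $i$. We claim that with probability $1-o(1)$, for all $i$,

$$
\|v_i\|^2=A+\log s(r_i)+O(k^{-1/4}),\qquad\|\nabla G(v_i)\|^2=k\big(s(r_i)+O(k^{-1/5})\big), \tag{B1}
$$

$$
\max_j|\partial_jG(v_i)|\le k^{1/4},\qquad\sum_{j,p}|\partial_j\partial_pG(v_i)|^6=O(k^2), \tag{B2}
$$

$$
\sum_jq_{ij}<2\Delta,\qquad\sum_jq_{ij}|\partial_jG(v_i)|^2=s(r_i)\Delta_i+O(k^{-1/5}). \tag{B3}
$$

To prove this, label each qubit by $\zeta_j$ and by the rounded values of $w_j(r_i)$ and $\min(q_{ij},\theta')$. These labels have entropy $O(I\ell)$.

Suppose first that the labels are i.i.d. and independent of $g^m$. Hoeffding's inequality gives the first estimate in (B1), and $\sum_jq_{ij}=\Delta_i+O(k^{-1/4})$. Expand $g^m$ in the orthonormal product basis adapted to the spins at $v=v_i$. Then

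$$
\partial_jG=n\,\frac{\xi_j+\bar v_j\xi_0}{1+|v_j|^2},\qquad
\partial_j\partial_pG=n\,\frac{\xi_{jp}+\bar v_j\xi_p+\bar v_p\xi_j+\bar v_j\bar v_p\xi_0}{(1+|v_j|^2)(1+|v_p|^2)}\quad(j\ne p).
$$

Here $v_j$ denotes a coordinate of $v$, the $\xi$'s are independent standard complex Gaussians, and

$$
n^2=e^{-A}\prod_j(1+|v_j|^2)=s(r_i)+O(k^{-1/4}).
$$

Restrict to the event that $|\xi_0|$ and all $|\xi_j|$ are at most $k^{1/8}$. Apply Bernstein's inequality to the sums of $|\xi_j|^2$, and Gaussian concentration to the $6$-norm of $(\xi_{jp})$. This gives (B1)–(B3) with total failure probability at most $e^{-k^{1/5}}$. Since $I\ell=o(k^{1/5})$, Lemma 2 proves the claim. Lemma 1 shows that the rounding is negligible.

By (4) and Doob's inequality, we also have $\sup_t\|X(t)\|\le k^{-1/3}$ with probability $1-o(1)$.

*Stopping.* Let $\sigma$ be the first time at which one of the following occurs, with $\sigma=1$ if none does.

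1. At a grid time $r_i$, one of (B1), (B2), $\|X(r_i)\|\le k^{-1/3}$ or $\Lambda\le\sqrt k\ell$ fails.
2. Some $\langle W_j\rangle$ reaches $\theta'$, or $\sum_j\langle W_j\rangle$ increases by $2\Delta$ within one interval.
3. During interval $i$, $\|W(t)-v_i\|$ reaches $\Delta^{2/5}$.
4. $\langle G(W)\rangle$ reaches $2$.

Put $F(t)=G(W(t\wedge\sigma))$ and $J(t)=\nabla G(W(t\wedge\sigma))$. If $\sigma=t_1$, set both to zero. Up to time $\sigma$ we have $\|W\|^2\le A+1$, so the derivatives of $G$ are $\tilde O(\sqrt k)$ by Lemma 1. Thus $F$, $J$ and the stopped Hessian are bounded $\mathbb Q$-martingales.

Rules 1 and 2 apply with probability $o(1)$, by the estimates above. For rule 3, the Burkholder–Davis–Gundy inequality under $\mathbb Q$ bounds the twelfth moment of the largest displacement of $W$ in one interval by $O(\Delta^6)$. Rule 3 therefore applies with probability $O(I\Delta^{6-24/5})=o(1)$.

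*Proof of (a).* On interval $i$, and on the event $\sigma>r_i$, write

$$
J(t)-\nabla G(v_i)=J^{\rm lin}(t)+J^{\rm rem}(t),\qquad J^{\rm lin}(t)=\nabla^2G(v_i)\big(W(t\wedge\sigma)-W(r_i)\big).
$$

Both terms are $\mathbb Q$-martingales on the interval. Set them to zero if $\sigma\le r_i$.

Taylor's theorem gives $\|J^{\rm rem}\|=\tilde O(\sqrt k\,\Delta^{4/5})$. Doob's inequality, applied to each coordinate, then gives

$$
\theta'\sum_{i,j}\mathbb E_{\mathbb Q}\sup_t|J^{\rm rem}_j|^2=\tilde O(\Delta^{3/5}).
$$

For the linear term, the Burkholder–Davis–Gundy and Jensen inequalities give, on each interval,

$$
\sum_j\mathbb E_{\mathbb Q}\big[\sup_t|J_j^{\rm lin}|^6\,\big|\,\mathcal G_{r_i}\big]\le O(\Delta^2\theta')\sum_{j,p}|\partial_j\partial_pG(v_i)|^6=\tilde O(k\Delta^2).
$$

Summing over the intervals and using Hölder's inequality yields

$$
\theta'\sum_j\mathbb E_{\mathbb Q}\max_i\sup_t|J^{\rm lin}_j|^2=\tilde O(\Delta^{1/3}).
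$$

Now $\langle F\rangle_t=\sum_j\int_{t_1}^{t\wedge\sigma}|J_j|^2\,d\langle W_j\rangle$, and $\langle W_j\rangle_\sigma\le\theta'$. By the last estimates, replacing $J$ by $\nabla G(v_i)$ on each interval changes $\langle F\rangle_t^{1/2}$ by $o(1)$ in probability, uniformly in $t$.

We may also replace $\langle W_j\rangle$ by $\langle w_j\rangle=\langle W_j\rangle+\langle X_j\rangle$. By (B2) and (4), this changes the integral by at most $\sqrt k\sum_j\langle X_j\rangle_1$, which is $o(1)$ in probability.

Equation (B3) now gives $\langle F\rangle_t=s(t\wedge\sigma)-s_1+o(1)$, uniformly in $t$. So rule 4 also applies with probability $o(1)$, and (a) follows.

*Proof of (b).* The norm bound follows from (B1), rule 3 and the bound on $\nabla^2G$. For a unit vector $v$,

$$
d(v\cdot J)=\sum_p(\nabla^2G(W)v)_p\,dW_p .
$$

Each coefficient is itself a martingale. By Doob's inequality, the conditional variance is at most $4\theta'\sup\|\nabla^2G\|_{\rm op}^2=\tilde O(1)$.

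*Proof of (c).* When no rule applies, Taylor's theorem gives

$$
G(w(1))=F(1)+J(1)\cdot X(1)+\tilde O(\sqrt k)\|X(1)\|^2 .
$$

The remainder is $o(1)$ in probability by (4). With probability $1-o(1)$, none of $Z_1,\dots,Z_k$ was replaced. Then (B1) at time $1$ gives $|G(w(1))|=(1+o(1))|f_m|+o(1)$.

*Proof of (d).* Here $t_1=t_0$. Take $n_*=\lceil\ell^2\rceil$ conditionally independent continuations given $\mathcal F_{t_0}$, indexed by $c$. Let $\psi_j^c$ be the unit vector along $\zeta_j+w_j(t_0)\zeta_j^\perp$ in continuation $c$.

If $Z_j^c=*$, this is one fixed $\mathcal F_{t_0}$-measurable vector. Otherwise it is $Z_j^c$. By (3), the whole tuple $(\psi_j^c)_c$ therefore has entropy $O(\ell)+n_*h(Z_j)=O(\ell)$ after rounding. Use this tuple as the label of $j$, and use the $n_*$ versions of $g^m$ as the mark of $m$.

For labels independent of the mark, the amplitudes $\langle g^{m,c}|\bigotimes_j\psi_j^c\rangle$ are jointly Gaussian with unit variance. Their correlations have modulus $t_0\prod_j|\langle\psi_j^c|\psi_j^{c'}\rangle|$. These vanish if $t_0=0$.

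If $t_0>0$, then $\pi(t_0)=\ell^{-3}$. In Case I, $\mathbb E^\circ d(z_j^c,\psi_j^c)^2=O(T/k)$. The triangle inequality then gives, for $c\ne c'$,

$$
\mathbb E^\circ\min\big(\theta,d(\psi_j^c,\psi_j^{c'})^2\big)\ge\frac{\theta\ell^{-3}}3-O(T/k)\ge\frac{\ell^3}{4k}.
$$

For i.i.d. labels, Hoeffding's inequality shows that all correlations are at most $e^{-\ell^3/10}$, outside an event of probability $e^{-\sqrt k}$.

Fix a bounded Lipschitz test function and a tolerance. By Gaussian concentration, the average of the function over the $n_*$ amplitudes misses its standard Gaussian mean by more than the tolerance with probability $e^{-\Omega(n_*)}$. Since $\ell=o(n_*)$, Lemma 2 shows that for the actual labels this event has probability $o(1)$.

The continuations are exchangeable, so each amplitude converges in law to a standard complex Gaussian. By (B1), $F(t_1)$ equals such an amplitude times $\sqrt{s_1}(1+o(1))$, with probability $1-o(1)$. ∎
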